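# A Short Proof of the Error Bound for Cascaded Supervised Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the guarantee of Klein, Piot, Geist and Pietquin for Cascaded Supervised Inverse reinforcement learning (CSI), which bounds the suboptimality of the expert under the learned reward by a classification error and a regression error. We prove it, with the same hypotheses and constants, by comparing the two value functions in the statement directly with the classifier's top score. One telescoping identity gives both comparisons, and their sum is the bound. No intermediate value function or auxiliary reward is needed. A separate example shows that the bound is attained.

## 1 Introduction

Inverse Reinforcement Learning (IRL) [9] looks for a reward that explains the behavior of an expert in a Markov Decision Process (MDP). The CSI algorithm of Klein et al. [5] builds one by classification followed by regression. Their main theorem says that if both steps are accurate, the expert is nearly optimal for the result.

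The original proof connects the optimal value to the expert's value through four intermediate value functions, and bounds the five resulting differences. We start instead from the following observation. Up to regression error and a term that telescopes along trajectories, the CSI reward of an action is its score minus the top score in that state. No policy can gain from this difference, and the expert loses from it only where it is misclassified.

Sections 2 and 3 recall the definitions, and Sec. 4 gives the proof. The telescoping device is classical: Sec. 5 credits its sources and compares our argument with earlier ones. Sec. 6 gives a case of equality.

## 2 Background and Notation

Consider an MDP with finite state space $S$, finite action space $A$, transition probabilities $P(s'|s,a)$ and discount factor $\gamma\in(0,1)$. Functions on $S$ are column vectors. Inequalities and absolute values are taken componentwise.

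For a deterministic policy $\pi\in A^S$ and a function $f\in\mathbb R^{S\times A}$, write $f_\pi(s)=f(s,\pi(s))$ and $P_\pi(s,s')=P(s'|s,\pi(s))$. The value of $\pi$ for a reward $R\in\mathbb R^{S\times A}$ is

$$V^\pi_R=\sum_{t\ge0}\gamma^tP_\pi^tR_\pi. \tag{1}$$

A policy is optimal if its value is at least that of every other policy in every state. A deterministic optimal policy exists [11], and its value is written $V_R^*$.

The expert follows a deterministic policy $\pi_E$ with stationary distribution $\rho_E$, so that $\rho_E^TP_{\pi_E}=\rho_E^T$.

## 3 The Cascading Algorithm

The first step of CSI trains a classifier on the expert's actions. It returns a score $q\in\mathbb R^{S\times A}$ and a decision rule $\pi_C(s)\in\operatorname{argmax}_a q(s,a)$. Denote the top score by

$$v(s)=\max_a q(s,a)=q(s,\pi_C(s)).$$

The second step is a regression with target

$$R^C(s,a)=q(s,a)-\gamma\sum_{s'}P(s'|s,a)\,v(s'). \tag{2}$$

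Its output is the learned reward $\hat R^C$, and we write $e=\hat R^C-R^C$ for the residual. As in [5], nothing is assumed about the training procedures, so $q$ and $\hat R^C$ are arbitrary.

## 4 Analysis

Let $\hat\pi$ be any deterministic optimal policy for $\hat R^C$. The bound involves the same four quantities as in [5]:

- the classification error $\epsilon_C=\rho_E(\{s:\pi_C(s)\ne\pi_E(s)\})$;
- the regression error $\epsilon_R=\max_{\pi\in A^S}\rho_E^T|e_\pi|$;
- the concentration coefficient $C_*=(1-\gamma)\sum_{t\ge0}\gamma^tc(t)$, where $c(t)=\max_s(\rho_E^TP_{\hat\pi}^t)(s)/\rho_E(s)$;
- the score range $\Delta q=\max_{s,a}\,(v(s)-q(s,a))$.

If $\rho_E$ has zeros, we read $0/0$ as $0$ and $x/0$ as $+\infty$ for $x>0$. The upper bound below is vacuous when $C_*=+\infty$.

**Theorem 1** (Klein et al. [5]). *The expert policy and the learned reward satisfy*

$$0\le\mathbf E_{s\sim\rho_E}\big[V^*_{\hat R^C}(s)-V^{\pi_E}_{\hat R^C}(s)\big]\le\frac{\epsilon_C\Delta q+\epsilon_R(1+C_*)}{1-\gamma}.$$

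*Proof.* The lower bound holds by the definition of optimality. For any policy $\pi$, Eq. (2) gives $\hat R^C_\pi=(v-\gamma P_\pi v)+(e_\pi+q_\pi-v)$. In Eq. (1), the first bracket contributes $\sum_{t\ge0}(\gamma^tP_\pi^tv-\gamma^{t+1}P_\pi^{t+1}v)=v$. Hence

$$V^\pi_{\hat R^C}-v=\sum_{t\ge0}\gamma^tP_\pi^t\,(e_\pi+q_\pi-v). \tag{3}$$

Take $\pi=\hat\pi$. Since $q_{\hat\pi}\le v$ and $\rho_E^TP_{\hat\pi}^t\le c(t)\rho_E^T$,

$$\rho_E^T\big(V^*_{\hat R^C}-v\big)\le\sum_{t\ge0}\gamma^t\rho_E^TP_{\hat\pi}^t\,|e_{\hat\pi}|\le\frac{C_*\epsilon_R}{1-\gamma}. \tag{4}$$

Take $\pi=\pi_E$. The vector $v-q_{\pi_E}$ is at most $\Delta q$ and vanishes wherever $\pi_E=\pi_C$. Since $\rho_E^TP_{\pi_E}^t=\rho_E^T$,

$$\rho_E^T\big(v-V^{\pi_E}_{\hat R^C}\big)=\frac{\rho_E^T(v-q_{\pi_E}-e_{\pi_E})}{1-\gamma}\le\frac{\epsilon_C\Delta q+\epsilon_R}{1-\gamma}. \tag{5}$$

Adding (4) and (5) proves the theorem. □

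Identity (3) also describes the error-free case.

**Corollary 1.** *Suppose that $\rho_E>0$ and $\epsilon_R=0$. A policy $\pi$ is optimal for $\hat R^C$ if and only if $q_\pi=v$. If moreover $\epsilon_C=0$, then $\pi_E$ is optimal, and it is the only optimal policy exactly when each $q(s,\cdot)$ has a single maximizer.*

*Proof.* Here $e=0$, so every term of the series (3) is nonpositive, and the first one is $q_\pi-v$. Thus $V^\pi_{\hat R^C}\le v$, with equality if and only if $q_\pi=v$. The policy $\pi_C$ attains equality, and $\epsilon_C=0$ forces $\pi_E=\pi_C$. □

The condition on ties is not stated in Corollary 1 of [5], but uniqueness requires it. With $q=\hat R^C=0$ and $\pi_C=\pi_E$, both errors vanish and every policy is optimal.

## 5 Related Work

The only earlier proof of Theorem 1 known to us is the original one [5]. The algorithm is taken up again in [2,4,10], whose full texts we have not consulted. The proof in [5] introduces a further reward $\mathfrak R^E$, defined by Eq. (2) with $q_{\pi_E}$ in place of $v$. It then bounds the five successive differences in the chain

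$$V^{\hat\pi}_{\hat R^C},\quad V^{\hat\pi}_{R^C},\quad V^{\pi_C}_{R^C},\quad V^{\pi_E}_{\mathfrak R^E},\quad V^{\pi_E}_{R^C},\quad V^{\pi_E}_{\hat R^C}.$$

It relies on the optimality of $\pi_C$ for $R^C$ and on two Bellman fixed-point identifications, $V^{\pi_C}_{R^C}=q_{\pi_C}$ and $V^{\pi_E}_{\mathfrak R^E}=q_{\pi_E}$. The classification error arises in two pieces, with weights $1$ and $\gamma/(1-\gamma)$.

Our proof evaluates only the two ends of this chain. The reward $\mathfrak R^E$ disappears, the optimality of $\pi_C$ is replaced by the pointwise inequality $q_\pi\le v$, and the classification error is estimated once. No Bellman operator or fixed-point argument is used.

The cancellation behind Eq. (3) is not new. It is the potential-based reward shaping of Ng, Harada and Russell [8], and it also underlies the performance difference lemma [3] and Bellman residual bounds [7]. In maximum-entropy IRL, Garg et al. [1] telescope a soft maximum of the scores, and van der Laan et al. [6] use shaping to show that the log-policy suffices as a reward for comparing policies.

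The closest argument in form is that of Xie and Jiang [12, Lemma 1 and Theorem 2], who also telescope along two policies and combine the results. Applied to $q$, their theorem bounds the loss of the greedy policy $\pi_C$ rather than that of the expert. It involves the states visited by $\pi_C$, which Theorem 1 does not control. Their lemma uses the policy-dependent potential $q_\pi$, which for $\pi=\pi_E$ brings back $\mathfrak R^E$. Our simplification comes from using the single potential $v$ for both $\hat\pi$ and $\pi_E$.

## 6 A Case of Equality

The following example, which is not needed for the proof, shows that (4) and (5) can be equalities together. Fix a distribution $\rho>0$ on $S$, nonempty sets $M,X\subseteq S$, and numbers $\delta,\eta\ge0$.

**Dynamics.** There are two actions. From any state, $a$ draws the next state from $\rho$, and $b$ draws it from $\rho$ conditioned on $X$. The expert always plays $a$, so $\rho_E=\rho$.

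**Supervised Steps.** Set $q(\cdot,a)=-\delta\mathbb 1_M$ and $q(\cdot,b)=0$, and let $\pi_C$ play $b$ on $M$ and $a$ elsewhere. Then $v=0$, $R^C=q$, $\epsilon_C=\rho(M)$ and $\Delta q=\delta$. Choose the residual $e(\cdot,b)=-e(\cdot,a)=\eta\mathbb 1_X/\rho(X)$, so that $\epsilon_R=\eta$.

**Values.** Always playing $b$ earns the best reward available in the initial state, and afterwards the largest reward in the MDP, $\eta/\rho(X)$. We may therefore take it as $\hat\pi$. Then $c(0)=1$ and $c(t)=1/\rho(X)$ for $t\ge1$, so $C_*=1-\gamma+\gamma/\rho(X)$. We obtain

$$\rho^TV^*_{\hat R^C}=\eta+\frac{\gamma\eta}{(1-\gamma)\rho(X)}=\frac{C_*\epsilon_R}{1-\gamma},\qquad \rho^TV^{\pi_E}_{\hat R^C}=-\frac{\epsilon_C\Delta q+\epsilon_R}{1-\gamma}.$$

The masses $\rho(M)$ and $\rho(X)$ can be any two numbers in $(0,1]$. The bound is thus attained for all $\gamma\in(0,1)$, $\epsilon_C\in(0,1]$, $\Delta q\ge0$, $\epsilon_R\ge0$ and $C_*\in[1,\infty)$.

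## 7 Conclusion

The CSI guarantee is the sum of two estimates around the classifier's top score. On average under $\rho_E$, the optimal value exceeds that score by at most $C_*\epsilon_R/(1-\gamma)$, and the expert's value falls short of it by at most $(\epsilon_C\Delta q+\epsilon_R)/(1-\gamma)$. Both follow from one telescoping sum, and the resulting constants cannot be improved.
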